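# Cryptographic hardness of instrument selection and estimation for partially linear median regression with high dimensional endogenous covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** We study whether instruments can be selected, and coefficients estimated, in polynomial time in a partially linear median regression with $p$ endogenous covariates and $q$ instruments. We assume a strong linear first stage, standard regularity conditions, and a globally bi-Lipschitz auxiliary least absolute deviation (LAD) regression. Polynomially many observations then determine the coefficients, and polynomial time suffices when $q=p$. If Goldreich's function is one-way, this fails for $q=p+1$: the same class contains laws on which no polynomial-time estimator is asymptotically correlated with the truth. It also contains laws with $2p$ valid and equally strong instruments, of which some $p$ make two-stage LAD asymptotically exact, while under the same assumption no polynomial-time rule can select $p$ that identify the model in this global sense. Under the learning with errors assumption, we prove hardness of estimation, variable selection and specification testing for Gaussian designs with $s$-sparse coefficients, $s$ a power of $p$, and first-stage correlation of order $1/(\sqrt s\log^2p)$.

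**Keywords** Partially linear model · High dimensional endogenous covariates · Instrument selection · Least absolute deviation · Computational complexity

**Mathematics Subject Classification** 62G05 · 62P20 · 68Q17

## 1 Introduction

Consider a response $Y$, endogenous covariates $X\in\mathbb R^p$, an exogenous scalar $U$ and instruments $Z\in\mathbb R^q$, related by

$$Y=X^T\beta+g(U)+\varepsilon,\qquad P(\varepsilon\le0\mid Z,U)=1/2,\tag{1}$$

$$X=\Gamma Z+e,\qquad E(e\mid Z,U)=0.\tag{2}$$

The function $g$ is unknown, the observations are independent, and $p$ and $q$ diverge.

When the error has conditional mean zero, instruments can be selected and $\beta$ estimated by convex programs (Belloni et al. 2012; Lin et al. 2015). Liu, Zhao and Yang (2021) proposed a robust version of this strategy. They select instruments by an auxiliary LAD regression of $Y$ on $Z$, and then apply a penalized form of the two-stage LAD method of Amemiya (1982) and Powell (1983). Their model retains a mean restriction on $\varepsilon$. We ask whether such a strategy can work under the median restriction (1), which is the natural assumption for LAD.

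Restriction (1) is that of instrumental variable quantile regression (Chernozhukov and Hansen 2005, 2006), where computation with many endogenous covariates is a long-standing difficulty. Existing approaches use mixed integer programming (Chen and Lee 2018), fixed-point iterations (Kaido and Wüthrich 2021), or Gauss–Newton steps under conditions on the Jacobian (Forneron and Zhong 2023). The closest negative result is due to Zhu (2018), who proved that minimizing the sample moment criterion on arbitrary data is NP-hard, even approximately. As he points out, this does not exclude a fast estimator for data drawn from a well-identified model.

We obtain lower bounds for every polynomial-time procedure, on data drawn from well-identified models.

Firstly, we show that instrument selection can be the whole difficulty. We construct regular models in which $p$ of the $2p$ instruments make two-stage LAD asymptotically exact. If Goldreich's function is one-way, no polynomial-time rule finds $p$ instruments that satisfy our identification condition.

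Secondly, under the same assumption, we find the number of instruments at which estimation becomes intractable. Within one class of globally identified models, with constants independent of $p$, estimation takes polynomial time for $q=p$ and does not for $q=p+1$.

Lastly, under the learning with errors (LWE) assumption, we obtain hardness for Gaussian designs and sparse coefficients, with a first-stage correlation that tends to zero.

Both assumptions have been used for lower bounds in supervised learning. See Daniely and Vardi (2021) for the first, and Song et al. (2021) and Diakonikolas et al. (2023) for the second. The new element here is a construction in which one surplus instrument guarantees global identification, but can be exploited only by someone who already knows $\beta$.

Section 2 gives the conditions and treats instrument selection. Section 3 treats estimation, and Sect. 4 describes the algorithm for $q=p$. All proofs are in the Appendix.

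## 2 Instrumental variable identification

For $b\in\mathbb R^p$, $\theta\in\mathbb R^q$ and bounded $\gamma$, define

$$\Lambda_b(\theta,\gamma)=E\{|Y-X^Tb-Z^T\theta-\gamma(U)|-|Y|\}.\tag{3}$$

Let $(\theta(b),g_b)$ be a minimizer. The auxiliary regression of Liu et al. (2021) corresponds to $b=0$. The map $b\mapsto\theta(b)$ is the one inverted by Chernozhukov and Hansen (2006). We fix $L\ge1$ and impose the following conditions.

**(C1)** $U$ is uniform on $[0,1]$ and independent of $Z$, $g$ is Lipschitz, $\|\beta\|\le1$ and $p\le q\le2p$. The norms of $X$ and $Z$ are at most $L\sqrt p$. The eigenvalues of $E(XX^T)$, $E(ZZ^T)$ and $\Gamma\Gamma^T$ lie in $[1/L,L]$. The density of $Y$ given $(X,Z,U)$ is at most $L$, and $\varepsilon$ has a continuous symmetric density.

**(C2)** For each $b$, the supremum norm and the Lipschitz constant of $g_b$ are at most $L(1+\|b\|)$. For all $(\theta,\gamma)$,
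$$\Lambda_b(\theta,\gamma)-\Lambda_b(\theta(b),g_b)\ge(Lp)^{-1}\min\{\|\theta-\theta(b)\|^2,1\}.$$

**(C3)** The map $\theta(\cdot)$ has an $Lp$-Lipschitz Jacobian, and for all $b,b'\in\mathbb R^p$,
$$L^{-1}\|b-b'\|\le\|\theta(b)-\theta(b')\|\le L\|b-b'\|.$$

Write $\mathcal M(p,q,L)$ for the laws satisfying (1), (2) and (C1)–(C3). Condition (C1) says that the design is regular and the instruments are strong. Condition (C2) makes the auxiliary regression estimable, and together with (1) it gives $\theta(\beta)=0$. Condition (C3) is a very strong identification condition: the rank condition holds everywhere, and no two parameter values are confused. It holds in the ideal case $\theta(b)=\Gamma^T(\beta-b)$.

A *polynomial-time procedure* is a randomized algorithm whose running time, and hence sample size, is bounded by a polynomial in $p$ of any degree. Real numbers are handled to polynomially many bits.

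**Theorem 1** *There is $C=C(L)$ such that, for $\eta,\delta\in(0,1)$, a sample of size $C\{p/(\eta\delta)\}^C$ gives an estimator with $P(\|\hat\beta-\beta\|\le\eta)\ge1-\delta$ for every law in $\mathcal M(p,q,L)$. If $q=p$, such an estimator can be computed in time polynomial in $p/(\eta\delta)$.*

Call a set $\mathcal A$ of $p$ instruments *$L$-effective* if the law of $(Y,X,Z_{\mathcal A},U)$ belongs to $\mathcal M(p,p,L)$. By Theorem 1, selecting an effective set solves the estimation problem. To show that selection is hard, we use the following assumption.

**(A1)** There are an integer $t$ and a function $Q:\{\pm1\}^t\to\{\pm1\}$ with the following property. Let $u_0,\dots,u_p$ be independent uniform signs. Draw $p^6$ independent uniform tuples $(j,i_1,\dots,i_t)$ of distinct indices in $\{0,\dots,p\}$, and reveal each tuple with the sign $u_jQ(u_{i_1},\dots,u_{i_t})$. Then every polynomial-time algorithm recovers $u$ with probability tending to zero.

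This is the conjectured one-wayness of the function of Goldreich (2000), at one fixed polynomial output length and for a predicate that is sensitive in one coordinate (Applebaum 2013). The XOR–majority predicates of large constant arity are the standard candidates (Applebaum and Lovett 2018).

Write $\cos(\hat\beta,\beta)$ for the cosine of the angle between the two vectors, set to zero if $\hat\beta=0$. Expectations under a prior are taken over the law, the data and the algorithm.

**Theorem 2** *Suppose (A1) holds. There are a constant $L$ and, for large $p$, a prior on $\mathcal M(p,2p,L)$ with $g=0$, $\|\beta\|=1$, $E(ZZ^T)=I$ and $\Gamma=(I_p,I_p)/\sqrt8$, such that:*

*(i) Every law in the support has an $L$-effective set $\mathcal A$. Its auxiliary regression satisfies*
$$\|\theta_{\mathcal A}(b)-\Gamma_{\mathcal A}^T(\beta-b)\|\le Lp^{-1/2}\|b-\beta\|\quad\text{for all }b\in\mathbb R^p.$$

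*(ii) For every fixed $L'$, every polynomial-time rule selects an $L'$-effective set with probability tending to zero.*

*(iii) Every polynomial-time estimator satisfies $E|\cos(\hat\beta,\beta)|\to0$.*

The population value of two-stage LAD with instruments $Z_{\mathcal A}$ solves $\Gamma_{\mathcal A}^Tb=\theta_{\mathcal A}(0)$. By (i), it lies within $O(p^{-1/2})$ of $\beta$. Thus the second stage of Liu et al. (2021), without its penalty, works once the right instruments are supplied. All $2p$ candidates are valid and equally relevant, and one only has to choose one member of each of $p$ pairs. By (iii), no polynomial-time choice, followed by any polynomial-time second stage, does better asymptotically than guessing a direction.

## 3 Estimation of model parameters

The next theorem shows that the restriction $q=p$ in the second part of Theorem 1 is sharp.

**Theorem 3** *Suppose (A1) holds. There is a constant $L$ such that, for every sequence $q$ with $p<q\le2p$ and for large $p$, there is a prior on $\mathcal M(p,q,L)$, with $g=0$ and $\|\beta\|=1$, under which every polynomial-time estimator satisfies $E|\cos(\hat\beta,\beta)|\to0$. For $q=p+1$, all coordinates of $Y$, $X$ and $Z$ can be taken bounded by $L$.*

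In particular $\|\hat\beta-\beta\|\ge1-o_p(1)$, which is the error of the estimator zero. By Theorem 1, exhaustive search is consistent with polynomially many observations.

**Remark 1** The proofs of Theorems 2 and 3 remain valid if the procedure is handed a table specifying the law of the data exactly. The obstacle is therefore not sampling error. Nor does an additional valid instrument spoil a tractable problem: in the hard models, the surplus instrument is needed for (C3).

**Remark 2** The hard models do not satisfy $E(\varepsilon\mid Z,U)=0$, under which two-stage least squares would apply. Our theorems therefore do not contradict those stated by Liu et al. (2021). They concern what can be guaranteed under (1), and do not say that typical data sets are hard.

The designs above are discrete, and $\beta$ is dense. For Gaussian designs and sparse $\beta$ we use a second assumption.

**(A2)** Let $u$ be uniform on $\{\pm1\}^d$. Consider independent pairs $(\alpha,\varphi)$, where $\alpha$ is uniform on $[0,2\pi)^d$ and $\varphi=\alpha^Tu+N\bmod2\pi$ with independent $N\sim N(0,1)$. No algorithm running in time polynomial in $d$ distinguishes them, with non-vanishing advantage, from pairs in which $\varphi$ is uniform and independent of $\alpha$.

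This is LWE on the torus with a sign secret. For the reductions from standard LWE and from worst-case lattice problems, see Regev (2009), Micciancio (2018) and Gupte et al. (2022).

Let $q=p+1$ and write $Z=(Z_0,\bar Z)$. Define the LAD score
$$m(b)=E[Z\{I(Y\le X^Tb)-1/2\}]=(m_0(b),\bar m(b)).$$

**Theorem 4** *Fix $\nu\in(0,1]$. Let $s=\lceil p^\nu\rceil$ and $\rho=c_0/(\sqrt s\log^2p)$, where $c_0$ is a small absolute constant. Let $Z\sim N(0,I_{p+1})$ and $X=\rho\bar Z+e$, with independent $e\sim N(0,(1-\rho^2)I_p)$. For large $p$ and every $\beta$ with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$, there is a law $P_\beta$ with this design such that:*

*(i) Model (1) holds with $g=0$. The density of $Y$ given $(X,Z,U)$ is at most one, and $\varepsilon$ is symmetric.*

*(ii) The score $m^*=\bar m+\beta m_0$ of the instruments $\bar Z+\beta Z_0$ satisfies, for an absolute constant $c>0$,*
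$$(b-b')^T\{m^*(b)-m^*(b')\}\ge c\rho\|b-b'\|^2\qquad(\|b\|,\|b'\|\le2).$$

*Suppose (A2) holds and $\beta$ is uniform on these vectors. Then, for polynomial-time procedures:*

*(iii) Every estimator satisfies $E|\cos(\hat\beta,\beta)|\to0$. If $\nu<1$, any $s$ selected covariates contain on average $o(s)$ active ones.*

*(iv) No test distinguishes $P_\beta$, with non-vanishing advantage, from a fixed law $P_0$ that has the same design and satisfies $\|m(b)\|\ge c\rho$ for all $\|b\|\le2$.*

Part (ii) says that the oracle instruments give a strongly monotone estimating equation. It also gives $\|m(b)-m(b')\|\ge c\rho\|b-b'\|/\sqrt2$, so identification is of the same order as the first-stage correlation. The concentration parameter $n\rho^2$ may be any power of $p$. Part (iv) shows that a polynomial-time overidentification test with correct size on these models has no asymptotic power beyond its size against $P_0$.

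## 4 Iterative algorithm

We now describe the estimator of Theorem 1 for $q=p$. It is a damped Newton method in the tradition of Smale (1976) and Forneron and Zhong (2023), and we claim no novelty for its principle. Put
$$R=L^2+2,\quad B=L(R+1),\quad\tau=\frac1{14L^4p},\quad\alpha=\min\Big\{\frac{\eta}{4L},\frac{c_1}{p^3}\Big\},$$
where $c_1=c_1(L)$ is small.

**Stage 1.** For given $b$, minimize the sample version of (3) over $\theta\in[-B,B]^q$ and over step functions $\gamma$ with $J=\lceil n^{1/3}\rceil$ equal steps and values in $[-B,B]$. This is a linear program. Call its solution $\hat\theta(b)$. Let $\hat D(b)$ be the matrix of forward differences of $\hat\theta$ with increment $\sqrt\alpha$.

**Stage 2.** Start at $b=0$ and repeat the update
$$b\leftarrow b-\tau\hat D(b)^{-1}\hat\theta(b)$$
a total of $\lceil2\tau^{-1}\log(5L/\alpha)\rceil$ times. Stop early if $\hat D(b)$ is singular or $\|b\|>R-1$.

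We have not optimized the exponents.

## Appendix. Proof of theorems

The letters $c,C$ denote positive constants that do not depend on $p$.

**Proof of Theorem 1** For $\|b\|\le R$ we have $\|\theta(b)\|\le B$, and $g_b$ is within $B/J$ of an admissible step function.

The loss in (3) is a 1-Lipschitz function of a linear predictor and vanishes when the predictor is zero. The features have norm at most $C\sqrt p$, and the coefficients have norm at most $C\sqrt{p+J}$. By symmetrization and contraction, the expected maximal deviation of the sample criterion, over all these $(b,\theta,\gamma)$, is at most $C\sqrt{p(p+J)/n}$. Hence (C2) gives
$$E\sup_{\|b\|\le R}\min\{\|\hat\theta(b)-\theta(b)\|^2,1\}\le Cp^2n^{-1/3}.$$
For the stated sample size, it follows that $\sup_{\|b\|\le R}\|\hat\theta(b)-\theta(b)\|\le\alpha$ with probability at least $1-\delta$. We work on this event.

For general $q$, minimize $\|\hat\theta(b)\|$ over an $(\alpha/L)$-net of the unit ball. The minimizer has $\|\theta(\hat\beta)\|\le3\alpha$, so $\|\hat\beta-\beta\|\le3L\alpha\le\eta$.

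Now let $q=p$, and let $D(b)$ be the Jacobian of $\theta$. By (C3), $\|D^{-1}\|\le L$. For small $c_1$,
$$\|\hat D-D\|\le\sqrt{p\alpha}\,(Lp/2+2)\le1/(8L).$$
Thus $\|\hat D^{-1}\|\le8L/7$ and $\|D\hat D^{-1}-I\|\le1/7$.

Put $r=\|\theta(b)\|$ and suppose $r\le L$, as holds at $b=0$. Then $\|b\|\le1+L^2=R-1$. By Taylor's formula, the next value of $r$ is at most
$$(1-\tau)r+\tau\alpha+\frac{\tau(r+\alpha)}7+\frac{Lp}2\Big\{\frac{8L\tau(r+\alpha)}7\Big\}^2\le\Big(1-\frac{5\tau}7\Big)r+\frac{9\tau\alpha}7.$$
So $r\le L$ throughout, and $r\le2\alpha$ at the end. Then $\|b-\beta\|\le2L\alpha\le\eta$. □

Theorems 2 and 3 rest on three lemmas. The first represents $Q$ as the median of a linear residual.

**Lemma 1** *There is a bounded random pair $(\xi,V)\in\mathbb R^t\times\mathbb R$ with $E\xi=0$, and a constant $f_0>0$, such that*
$$P(V-\xi^Tz\le r)=1/2+f_0\{r-Q(z)\}\qquad(z\in\{\pm1\}^t,\ |r|\le2).\tag{4}$$

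*Proof* Let $v=12(1,2,\dots,2^{t-1})^T$, $K=\|v\|_1+10$ and $f_0=2/(5K)$. Let $F_0$ be a symmetric distribution function whose density equals $f_0$ on $[-K,K]$. Let $F_1$ be a distribution function with
$$F_1(v^Tz+r)=1/2+f_0\{v^Tz+r-8Q(z)\}\qquad(z\in\{\pm1\}^t,\ |r|\le2).$$
The numbers $v^Tz$ are at least 24 apart. The prescribed values are therefore strictly increasing, and they lie in $[1/10,9/10]$. So $F_0$ and $F_1$ can be chosen piecewise polynomial and $C^2$, with compactly supported densities.

Let $\xi$ equal $0,v,-v$ with probabilities $3/4,1/8,1/8$. Given $\xi$, let $V$ have distribution function $F_1$ if $\xi=v$, and $F_0$ otherwise. The left side of (4) is
$$\tfrac34F_0(r)+\tfrac18F_1(r+v^Tz)+\tfrac18F_0(r-v^Tz),$$
which equals the right side. □

Take an instance of (A1), and let $D=p^4$. For each $j=0,\dots,p$, keep the first $D$ tuples that begin with $j$ and have no later index equal to $0$. There are enough of them with probability tending to one. Denote their last $t$ indices by $S_{j\ell}$, $\ell\le D$. These are independent uniform tuples of distinct elements of $\{1,\dots,p\}\setminus\{j\}$.

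Multiply the signs of list $0$ by $u_0$. An algorithm can try both values of this one bit. We then have
$$y_{j\ell}=u_jQ(u_{S_{j\ell}})\quad(j\ge1),\qquad y_{0\ell}=Q(u_{S_{0\ell}}).$$
From now on $u=(u_1,\dots,u_p)$.

For $x\in\mathbb R^p$, let $G_S(\cdot\,;x)$ be the distribution function of $Q(u_S)(V-\xi^Tx_S)$. Let $G_j$ be its average over list $j$. Let $\bar G$ be its average over all tuples of distinct elements of $\{1,\dots,p\}$. For $j\ge1$ put
$$G_j^+(r;x)=\tfrac12\{G_j(r;x)+1-G_0(1-r;x)\},\qquad G_j^-(r;x)=\tfrac12\{G_j(r;x)+G_0(r+1;x)\}.$$
Let $\mu_j(x)$ and $\mu_j^\pm(x)$ be the medians of $G_j$ and $G_j^\pm$. Define $\bar\mu$ and $\bar\mu^\pm$ in the same way, with $\bar G$ in place of $G_j$ and $G_0$.

By (4), $G_S(r;u)=1/2+f_0(r-1)$ for $|r|\le2$, whichever value $Q(u_S)$ takes. Therefore
$$\mu_j(u)=1,\qquad\mu_j^\pm(u)=1/2,\qquad\bar\mu^+(x)=1/2\ \text{ for all }x.\tag{5}$$
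The last identity follows by setting $r=1/2$ in the definition.

**Lemma 2** *With probability tending to one, each index occurs in at most $CD/p$ tuples of each list, and for all $x\in\mathbb R^p$, $i$ and $j$,*
$$|\partial_i\bar\mu|\le C/p,\qquad|\partial_i\mu_j-\partial_i\bar\mu|\le C\{p^{-3/2}+p^{-1}I(i=j)\}.\tag{6}$$
*The same bounds hold for $\mu_j^\pm$ and $\bar\mu^\pm$. All these medians have Hessians of norm at most $C$, and the corresponding densities are at least $3f_0/4$ within distance one of the median.*

*Proof* Each distribution function under consideration has a component of weight $3/4$ that is an average of translates of $F_0$ by at most one. Its median therefore has absolute value at most $5K/12+1$, and its density is at least $3f_0/4$ on $|r|\le5K/12+2$. The first and second derivatives of $G_S$ in $(r,x)$ have bounded norm. The Hessian bound follows by implicit differentiation.

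Each of $G_S$, $\partial_rG_S$ and $\partial_iG_S$ is a sum of boundedly many terms of the following form: a weight depending on $S$ and taking boundedly many values, times a fixed function of bounded variation of a linear form in $(r,x)$. A function of bounded variation is an integral of indicators of half-lines. We may therefore apply the Vapnik–Chervonenkis bound for half-spaces in $\mathbb R^{p+2}$ (van der Vaart and Wellner 1996, Sect. 2.14) and the bounded differences inequality.

It follows that each list average is within $C\sqrt{p/D}=Cp^{-3/2}$ of its expectation, uniformly in $(r,x)$, except with probability $Ce^{-p}$. A union bound covers all $i$ and $j$. Hoeffding's inequality gives the bound on occurrences.

Excluding the index $j$ changes the law of $S$ by $O(1/p)$ in total variation. Moreover, $\partial_iG_S$ vanishes unless $i\in S$, and $P(i\in S)=O(1/p)$, while $P(i,j\in S)=O(p^{-2})$ for $i\ne j$. Hence
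$$|G_j-\bar G|+|\partial_rG_j-\partial_r\bar G|\le C/p,\qquad|\partial_i\bar G|+|\partial_r\partial_i\bar G|\le C/p,$$
$$|\partial_iG_j-\partial_i\bar G|\le C\{p^{-3/2}+p^{-1}I(i=j)\}.$$
These bounds pass to $G_j^\pm$. The first of them gives $|\mu_j-\bar\mu|\le C/p$. Substituting in $\partial_i\mu_j=-\partial_iG_j/\partial_rG_j$, evaluated at $r=\mu_j$, proves (6). The argument for $\mu_j^\pm$ is identical. □

The third lemma turns a correlated guess into an exact solution. Amplification of this kind is due to Bogdanov and Qiao (2012).

**Lemma 3** *Fix $\eta\in(0,1)$. There is a polynomial-time algorithm that, on an event of probability tending to one, recovers $u$ from the lists and from any vector $\hat x$ with $\cos(\hat x,u)\ge\eta$.*

*Proof* Write $\bar u$ for the mean of the $u_i$. We may assume $|\bar u|\le p^{-1/4}$.

Normalize $\hat x$ so that $\|\hat x\|^2=p$, and truncate its entries at $\pm2/\eta$ to obtain $\tilde x$. Since $|\hat x_i-\tilde x_i|\le\eta\hat x_i^2/2$, we have $\tilde x^Tu/p\ge\eta/2$. Centre $\tilde x$ and multiply by $\eta/4$. The resulting vector $z\in[-1,1]^p$ has mean zero, and $\lambda=z^Tu/p\ge\eta^2/9$ for large $p$.

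Extend $Q$ multilinearly, $Q(z)=\sum_Aq_A\prod_{i\in A}z_i$, where $\sum_Aq_A^2=1$. Compute
$$T_j=D^{-1}\sum_\ell y_{j\ell}Q(z_{S_{j\ell}})=u_j\,D^{-1}\sum_\ell Q(u_{S_{j\ell}})Q(z_{S_{j\ell}}).$$
The last average is affine in each $z_i$, so its largest deviation from its expectation over $[-1,1]^p$ occurs at a vertex. By Hoeffding's inequality and a union bound, this deviation is $o(1)$ for all $j$ and $z$, with probability tending to one.

Up to $O(1/p)$, the expectation may be computed with independent uniform indices. Because $z$ has mean zero, it then equals
$$\sum_{A'\subseteq A}q_Aq_{A'}\,\bar u^{|A\setminus A'|}\lambda^{|A'|}=\sum_Aq_A^2\lambda^{|A|}+o(1)\ge(\eta^2/9)^t-o(1).$$
Hence $\operatorname{sign}(T_j)=u_j$ for every $j$. □

In both constructions below, $\beta=u/\sqrt p$, $g=0$ and $x=\sqrt p\,b$. An observation is generated from independent variables: a cell $\kappa$ with probability $\pi_\kappa$, a uniform $\ell\le D$, a uniform sign $\zeta$, a pair $(\xi,V)$ and a uniform $U$. The instrument vector has the single nonzero entry $Z_\kappa=\zeta/\sqrt{\pi_\kappa}$, so $E(ZZ^T)=I$.

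We write $\iota_j$ for the $j$th unit vector, and $\xi_{j\ell}$ for the vector in $\mathbb R^p$ that carries $\xi$ in the positions $S_{j\ell}$. The prior is the law induced by the instance of (A1), conditioned on the event of Lemma 2.

**Proof of Theorem 3** First let $q=p+1$. Take cells $0,\dots,p$, with $\pi_0=1/2$ and $\pi_j=1/(2p)$. Set
$$(X,Y)=\zeta\big(\sqrt p\,(\iota_j+y_{j\ell}\xi_{j\ell}),\ y_{j\ell}V\big)\quad\text{in cell }j\ge1,$$
$$(X,Y)=\zeta\big(\sqrt p\,y_{0\ell}\xi_{0\ell},\ y_{0\ell}V-1\big)\quad\text{in cell }0.$$
Let $R_j$ have distribution function $G_j(\cdot\,;x)$. Then $\zeta(Y-X^Tb)$ is distributed as $u_jR_j-x_j$ in cell $j\ge1$, and as $R_0-1$ in cell $0$. By (5), each has median zero at $b=\beta$. This proves (1).

*Condition (C1).* Since $E\xi=0$, (2) holds with $\Gamma=(0,I_p/\sqrt2)$. The matrix $E(XX^T)$ is $I/2$ plus $p$ times the second moment matrix of the embedded vector $\xi_{j\ell}$. The second term has bounded norm, because that vector has at most $t$ bounded nonzero entries and each index is used with probability at most $C/p$. The norm and density bounds are immediate. The sign $\zeta$ makes $\varepsilon$ symmetric.

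*Condition (C2).* The law is invariant under a joint sign change of $(Y,X,Z)$, so $\Lambda_b(\theta,\gamma)=\Lambda_b(\theta,-\gamma)$. By convexity, $\Lambda_b(\theta,\gamma)\ge\Lambda_b(\theta,0)$, and we can take $g_b=0$.

The remaining minimization separates over cells, and $\theta_\kappa(b)$ is $\sqrt{\pi_\kappa}$ times the median of $\zeta(Y-X^Tb)$ in cell $\kappa$. By the density bound of Lemma 2, the excess risk at $\theta(b)+\Delta$ is at least
$$c\sum_\kappa\min(\Delta_\kappa^2,\pi_\kappa)\ge cp^{-1}\min(\|\Delta\|^2,1).$$

*Condition (C3).* We have
$$\sqrt2\,\theta_j(b)=\beta_j\mu_j(x)-b_j,\qquad\sqrt2\,\theta_0(b)=\mu_0(x)-1.$$
Consequently
$$\sqrt2\{\theta_j(b)-\beta_j\theta_0(b)\}=\beta_j-b_j+\beta_j\{\mu_j(x)-\mu_0(x)\}.\tag{7}$$
As a function of $b$, the last term has Jacobian entries $u_j(\partial_i\mu_j-\partial_i\mu_0)$. By (6), this matrix has operator norm at most $Cp^{-1/2}$ everywhere.

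The linear map $\theta\mapsto(\theta_j-\beta_j\theta_0)_{j\ge1}$ has norm $\sqrt2$. So (7) yields
$$\|\theta(b)-\theta(b')\|\ge\tfrac12(1-Cp^{-1/2})\|b-b'\|\qquad(b,b'\in\mathbb R^p).$$
By (6), $\theta_0$ is $C$-Lipschitz in $b$. By (7), so is $\theta$. The Hessians of $\theta_j$, $j\ge1$, have norm at most $C\sqrt p$, and that of $\theta_0$ has norm at most $Cp$. Hence the Jacobian is $Cp$-Lipschitz. The law thus belongs to $\mathcal M(p,p+1,L)$ for a constant $L$.

*Hardness.* Observations can be generated in polynomial time from the lists alone. Suppose a polynomial-time estimator had $E|\cos(\hat\beta,\beta)|\ge2\eta$ along a subsequence. Then $|\cos(\hat\beta,u)|\ge\eta$ with probability at least $\eta$. Guess $u_0$ and a sign for $\hat\beta$, run the estimator on simulated data, and apply Lemma 3. This recovers the secret with probability at least $\eta/4-o(1)$, contradicting (A1).

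For $p+1<q\le2p$, split cell $0$ into $q-p$ equally likely cells with the same law of $(X,Y)$. This changes $\theta(b)$ by a linear isometry and preserves all the conditions.

Finally, for $q=p+1$, apply to $X$ and to $(Z_1,\dots,Z_p)$ a fixed orthogonal matrix with entries at most $\sqrt{2/p}$ in absolute value, such as the discrete cosine matrix. Each vector has at most $t+1$ nonzero entries, each $O(\sqrt p)$, so all coordinates become bounded. The conditions and the hardness are invariant under this rotation. □

**Proof of Theorem 2** Take $2p$ equally likely cells $(j,\sigma)$, with $1\le j\le p$ and $\sigma=\pm1$. In cell $(j,\sigma)$, choose with equal probability between
$$(X,Y)=\zeta\big(\sqrt p\,(\iota_j/2+y_{j\ell}\xi_{j\ell}),\ y_{j\ell}V\big)$$
and
$$(X,Y)=\zeta\big(\sqrt p\,(\iota_j/2-\sigma y_{0\ell}\xi_{0\ell}),\ -\sigma(y_{0\ell}V-1)\big).$$
Then $u_j\{\zeta(Y-X^Tb)+x_j/2\}$ has distribution function $G_j^+$ if $\sigma=u_j$, and $G_j^-$ if $\sigma=-u_j$. By (5), the median of $\zeta(Y-X^T\beta)$ is zero in every cell, so (1) holds.

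Equation (2) holds with $\Gamma=(I_p,I_p)/\sqrt8$. Conditions (C1) and (C2) follow exactly as in the preceding proof, and
$$\sqrt8\,\theta_{(j,\pm u_j)}(b)=2\beta_j\mu_j^\pm(x)-b_j.$$
By Lemma 2, $\theta$ is $C$-Lipschitz and has a $Cp$-Lipschitz Jacobian.

Let $\mathcal A=\{(j,u_j):1\le j\le p\}$. The criterion separates over cells, so dropping the other instruments does not change the coefficients in $\mathcal A$. By sign symmetry, (2) continues to hold with $Z_{\mathcal A}$ in place of $Z$. Moreover
$$\sqrt8\,\theta_{(j,u_j)}(b)=\beta_j-b_j+2\beta_j\{\mu_j^+(x)-1/2\}.$$
By (5) and (6), the last term vanishes at $\beta$ and has a Jacobian of norm at most $Cp^{-1/2}$. This proves the inequality in (i). It also gives the lower bound in (C3), both for $Z_{\mathcal A}$ and for $Z$. Hence the law is in $\mathcal M(p,2p,L)$, and $\mathcal A$ is $L$-effective.

The law can be simulated from the lists, so Lemma 3 proves (iii) as before. If a rule selected an $L'$-effective set with non-vanishing probability, we could apply Theorem 1 to fresh observations with $\eta=\delta=1/4$. The resulting polynomial-time estimator would contradict (iii). This proves (ii). □

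**Proof of Theorem 4** Put $M=\log p$ and $k=2M\sqrt s$, so that $k\rho M=2c_0$. Constants in this proof are absolute. Let $F_*(y)=(1+e^{-y/4})^{-1}$ and $a=F_*'$. Then
$$a\le1/16,\qquad|a'|\le a/4,\qquad|a''|\le a/16.$$

*Construction.* With $N$ standard normal, define
$$\bar F(x)=EF_*(x+\sqrt{1-\rho^2}\,N),\qquad H=(\bar F-1/2)/\bar F'.$$
The function $H$ is odd, $H'(0)=1$, and $|H''|\le C$ on $[-1,1]$.

Let $\chi$ be a fixed smooth even cutoff, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $h(w)=H(\rho w)\chi(w/M)$. Then
$$|h|\le C\rho M,\qquad|h'|\le C\rho,\qquad|h'(w)-\rho|\le C\rho^2M\quad(|w|\le M).\tag{8}$$

Write $w=\beta^T\bar Z$ and $T=\beta^TX$. Define
$$F^\circ(y)=F_*(y)-a(y)\big[h(Z_0)+\{h(w)-h(Z_0)\}\cos k(y-T)\big].\tag{9}$$
For small $c_0$, its derivative lies between $a/2$ and $3a/2$, so it is a distribution function. Under $P_\beta$, let $Y$ have conditional distribution function $F^\circ$ if $|w|\le M$, and $\{F_*(y)+F_*(y-2T)\}/2$ otherwise. Let $U$ be uniform and independent of everything else.

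*Part (i).* Given $Z$, we have $T\sim N(\rho w,1-\rho^2)$. If $|w|\le M$, then
$$P(Y\le T\mid Z)=\bar F(\rho w)-\bar F'(\rho w)h(w)=1/2.$$
If $|w|>M$, the conditional law of $Y$ is symmetric about $T$. The joint law is invariant under a sign change of $(Y,X,Z)$. This proves (i).

*Part (ii).* Put $Z^*=\bar Z+\beta Z_0$, $A(b)=Ea(X^Tb)$ and $h_1=Eh'(Z_0)$. By (8), $h_1=\rho\{1+o(1)\}$.

By Gaussian integration by parts, the terms $F_*(y)-a(y)h(Z_0)$ of (9) contribute $A(b)(\rho b-h_1\beta)$ to $m^*(b)$. For $\|b\|\le2$ we have $A\ge c$ and $\|\nabla A\|=\|b\,Ea''(X^Tb)\|\le A/8$. The Jacobian of this contribution is
$$\rho AI+(\rho b-h_1\beta)\nabla A^T,$$
and its quadratic form is at least $\rho A/2$ on unit vectors.

The oscillating term of (9) contributes $-E\{\Psi(X)\,a(X^Tb)\cos k(X^Tb-T)\}$, where
$$\Psi(X)=E[Z^*\{h(w)-h(Z_0)\}\mid X]=\rho X\,E\{h(w)\mid X\}+\beta\big[(1-\rho^2)E\{h'(w)\mid X\}-h_1\big].$$
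Here we used $\bar Z\mid X\sim N(\rho X,(1-\rho^2)I)$. By (8), every unit projection of $\Psi$ has $L^2$ norm at most $C(\rho^2M+\rho e^{-M^2/4})$. By the Cauchy–Schwarz inequality, the Jacobian of this term has norm at most
$$Ck(\rho^2M+\rho e^{-M^2/4})\le C\rho\{c_0+o(1)\}.$$

Both conditional densities are bounded. So the modification on $\{|w|>M\}$ changes the Jacobian by at most $CP(|w|>M)^{1/2}=o(\rho)$. Taking $c_0$ small proves (ii).

*Simulation.* Let $P_0$ have the same design and conditional distribution function $F_*(y)-a(y)h(Z_0)$. Under $P_0$, $m_0(b)=-h_1A(b)$, which gives the bound in (iv).

Let $d=\lfloor\sqrt s\rfloor$. Choose a uniform support of size $s$, and $d$ uniform positions within it. Put the unknown signs $u$ of (A2) in those positions and fresh signs in the others. This defines a uniform $\beta$. Let $\beta^\circ$ be its known part, so that $\|\beta-\beta^\circ\|=\sqrt{d/s}\to0$.

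We convert each pair $(\alpha,\varphi)$ into one observation. The Gaussian lifting in the next paragraph is the device of continuous LWE (Bruna et al. 2021; Gupte et al. 2022).

For a real frequency $\omega$, the vector $W=(kX+\omega\bar Z)/\sqrt s$ has independent centred normal coordinates with variance at least $k^2(1-\rho^2)/s\ge M^2$. In the $d$ secret positions, draw $W_i$ conditionally on $W_i\equiv\alpha_i\pmod{2\pi}$. Draw the other coordinates unconditionally. Then draw $(X,\bar Z)$ given $W$, and draw $Z_0$ and $U$ independently.

By its Fourier series, each $W_i\bmod2\pi$ is within $2e^{-M^2/2}$ of uniform in total variation. Up to an error $2de^{-M^2/2}$, we may therefore treat $(X,Z)$ as having the required law, independently of $\omega$. Put $\varphi'=\varphi+\sqrt s\,W^T\beta^\circ$. Since the $u_i$ are integers, in the LWE case
$$\varphi'=kT+\omega w+N\pmod{2\pi}.$$
In the other case, $\varphi'$ is uniform and independent of $(X,Z,\omega)$.

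Because $h$ is real and odd, $h(w)=\int\tilde h(\omega)\sin(\omega w)\,d\omega$ for a real odd $\tilde h$. By the Cauchy–Schwarz inequality, Plancherel's theorem and (8),
$$\|\tilde h\|_1\le C(\|h\|_2\|h'\|_2)^{1/2}\le C\rho M.$$
With probability $1/2$, take $\omega=0$ and draw $Y$ from
$$F_*(y)-a(y)h(Z_0)+2e^{1/2}a(y)h(Z_0)\cos(ky-\varphi').$$
Otherwise, draw $\omega$ with density $|\tilde h|/\|\tilde h\|_1$ and draw $Y$ from
$$F_*(y)-a(y)h(Z_0)+2e^{1/2}\|\tilde h\|_1\operatorname{sign}\{\tilde h(\omega)\}\,a(y)\sin(ky-\varphi').$$
Both are distribution functions for small $c_0$.

In the LWE case, averaging over $N$ cancels the factor $e^{1/2}$. Also,
$$\int\tilde h(\omega)\sin\{k(y-T)-\omega w\}\,d\omega=-h(w)\cos k(y-T).$$
So the resulting conditional distribution function is exactly (9). In the uniform case, the oscillating terms average to zero and the law is $P_0$.

Since $P(|w|>M)\le2e^{-M^2/2}$, the total variation error over $n$ observations is at most $Cnde^{-M^2/2}$. This tends to zero for polynomial $n$. Every sampling step involves an explicit law of dimension at most two, and can be carried out in polynomial time to any inverse polynomial accuracy.

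*Parts (iii) and (iv).* A polynomial in $p$ is a polynomial in $d$. By (A2), no polynomial-time algorithm distinguishes data from $P_\beta$ from data from $P_0$, even when given $\beta^\circ$ and the support. This proves (iv).

Consider the algorithm that accepts with probability $|\hat\beta^T\beta^\circ|/\|\hat\beta\|$. Under $P_0$, $\hat\beta$ is independent of $\beta^\circ$, and $E(\beta^\circ\beta^{\circ T})\preceq I/p$. The acceptance probability is then at most $p^{-1/2}$. It therefore tends to zero under $P_\beta$ as well, and
$$E|\cos(\hat\beta,\beta)|\le o(1)+\sqrt{d/s}\to0.$$
Similarly, accept with probability equal to the fraction of the $s$ selected covariates that lie in the support. Under $P_0$ this probability is $s/p$, which tends to zero when $\nu<1$. This proves (iii). □
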